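# A Short Proof of the Sample Complexity Bound for Reduced-Rank Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite-sample guarantee of Siddiqi, Boots and Gordon for spectral learning of Reduced-Rank Hidden Markov Models (RR-HMMs). The existing argument compares the learned parameters with an exact observable representation, which requires perturbation theorems for singular subspaces and for pseudoinverses. We compare one step of the learned model directly with one step of the hidden chain, by an exact identity with two error terms. Beyond elementary linear algebra, the proof uses only the inequalities of Weyl and McDiarmid. The algorithm is unchanged, the hypotheses are weaker, and the bound is stronger: the term containing the fourth power of an inverse singular value disappears. The argument also covers stacked observations and fixed kernel features.

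## 1 Introduction

Hidden Markov Models (HMMs) [1] explain a sequence of observations by an unobserved Markov chain. When the chain has many states but its transition matrix has small rank $k$, prediction can be done with $k$-dimensional vectors. Siddiqi, Boots and Gordon [2] (SBG below) called such models *Reduced-Rank HMMs*. Their main theorem says that the spectral algorithm of Hsu, Kakade and Zhang [3] (HKZ) learns the joint distribution of $t$ observations in $L_1$, from a number of samples with no explicit dependence on the number of states.

The SBG proof follows the plan of HKZ. It constructs an exact observable representation and controls the estimated singular subspace by canonical angles and Wedin's theorem. It then bounds the error in the parameters by a perturbation theorem for pseudoinverses, and follows these errors along a sequence.

We present a proof that needs neither the exact representation nor these two perturbation theorems. Its starting point is that the *empirical* pair matrix, multiplied by the pseudoinverse that the algorithm computes, equals the matrix of empirical singular vectors. This one equation gives a well-conditioned map from learned states to hidden-state vectors. It also gives an exact formula for the error of a single update. A scalar recursion and one application of McDiarmid's inequality finish the proof.

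Sections 2 and 3 describe the model, the algorithm and the result. Section 4 identifies the ideas taken from earlier work. The complete proof is in Appendix I.

## 2 Reduced-Rank Hidden Markov Models

Consider an HMM with hidden states $h_t\in\{1,\dots,m\}$, observations $x_t\in\{1,\dots,n\}$ and initial distribution $\pi$. Its transition and observation matrices are
$$T_{ab}=\Pr[h_{t+1}=a\mid h_t=b],\qquad O_{xa}=\Pr[x_t=x\mid h_t=a].$$
Following [2], it is an RR-HMM of rank $k$ if $T=RS$ has rank $k$, with $R\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times m}$, and if $\pi$ lies in the $k$-dimensional space $\mathcal R=\operatorname{range}(R)$. The factors may have negative entries.

Sequence probabilities are products of the operators $A_x=T\operatorname{diag}(O_{x1},\dots,O_{xm})$ [4]:
$$\Pr[x_1,\dots,x_t]=\mathbf 1^\top A_{x_t}\cdots A_{x_1}\pi. \tag{2.1}$$

## 3 Learning Reduced-Rank HMMs

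### 3.1 The Algorithm

The algorithm of [2, 3] works with three tables of probabilities:
$$[P_1]_j=\Pr[x_1=j],\qquad [P_{2,1}]_{ij}=\Pr[x_2=i,\,x_1=j],$$
$$[P_{3,x,1}]_{ij}=\Pr[x_3=i,\,x_2=x,\,x_1=j].$$

**Learn-RR-HMM$(k,N)$.**

1. From $N$ independent triples $(x_1,x_2,x_3)$, form the frequency tables $\hat P_1,\hat P_{2,1},\hat P_{3,x,1}$.
2. Let the columns of $\hat U\in\mathbb R^{n\times k}$ be $k$ leading left singular vectors of $\hat P_{2,1}$.
3. With the pseudoinverse $Z=(\hat U^\top\hat P_{2,1})^+$, return
$$\hat b_1=\hat U^\top\hat P_1,\qquad \hat B_x=\hat U^\top\hat P_{3,x,1}Z,\qquad \hat b_\infty^\top=\hat P_1^\top Z.$$

The learned model predicts $\widehat{\Pr}[x_1,\dots,x_t]=\hat b_\infty^\top\hat B_{x_t}\cdots\hat B_{x_1}\hat b_1$.

### 3.2 Theoretical Guarantees

Write $\sigma_k(M)$ for the $k$th largest singular value of $M$. Let $n_0(\tau)$ be the smallest size of a set of symbols that contains $x_2$ with probability at least $1-\tau$.

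We assume only that $P_{2,1}$ has rank $k$ and that each column of $R$ has $L_1$ norm at most $1$. This is Condition 3 in Section 6.1, where we check that the SBG hypotheses imply it.

**Theorem 1** [Strengthening of SBG Theorem 2]. *Suppose the RR-HMM satisfies Condition 3. Let $0<\epsilon\le1$, $0<\eta<1$ and $t\ge1$, and set $\tau=\sigma_k(OR)\,\sigma_k(P_{2,1})\,\epsilon/(4t\sqrt k)$. If*
$$N\ \ge\ 5300\cdot\frac{t^2}{\epsilon^2}\cdot\frac{k\,\bigl(n_0(\tau)+\ln(1/\eta)\bigr)}{\sigma_k(OR)^2\,\sigma_k(P_{2,1})^2}, \tag{3.1}$$
*then, with probability at least $1-\eta$,*
$$\sum_{x_1,\dots,x_t}\bigl|\Pr[x_1,\dots,x_t]-\widehat{\Pr}[x_1,\dots,x_t]\bigr|\le\epsilon.$$

**Corollary 2** [SBG Theorem 2]. *For $\eta\le1/2$ and $C=13000$, the same conclusion holds whenever*
$$N\ \ge\ C\cdot\frac{t^2}{\epsilon^2}\left(\frac{k}{\sigma_k(OR)^2\sigma_k(P_{2,1})^4}+\frac{k\,n_0(\tau)}{\sigma_k(OR)^2\sigma_k(P_{2,1})^2}\right)\ln\frac1\eta. \tag{3.2}$$
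*The value $1/2$ may be replaced by any fixed $\eta_0<1$, with a corresponding change in $C$.*

Both statements are proved in Section 6.3. SBG print (3.2) without keeping $\eta$ away from $1$. It has to be read with that restriction, because its right side tends to zero as $\eta\to1$; Appendix II gives a counterexample to the literal statement. Theorem 1 needs no such restriction.

### 3.3 Learning with Observation Sequences and Real-Valued Observations

SBG also run the algorithm on windows of consecutive observations and on normalized kernel weights of real-valued observations. Theorem 1 holds in both settings with the same constant, provided the kernel centers and bandwidth are chosen independently of the sample. Section 6.4 gives the substitutions.

## 4 Related Work

### 4.1 Analyses of Spectral Learning

The closest works are HKZ [3], who treat $k=m$, and SBG [2]. Their common argument is the simplest earlier proof of (3.2) that we know. We keep three of its ideas:

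- measuring errors in hidden-state coordinates (our map $F$ equals the matrix $R(\hat U^\top OR)^{-1}$ of SBG);
- accumulating these errors in $L_1$ by induction on the length of the sequence;
- bounding sampling errors by McDiarmid's inequality, with rare symbols treated separately.

Our contribution is Lemmas 5 and 6. They replace the lemmas on the observable representation, the section on matrix perturbation theory, and the subspace and parameter estimates (HKZ Lemmas 9 and 10 and their SBG counterparts).

Kandasamy et al. [5] extend the HKZ strategy to nonparametric emissions, and Fanizza et al. [6] extend it to finitely correlated quantum states. Foster, Rodu and Ungar [7] give an elementary relative-error analysis of a different estimator. They assume that a correct subspace is given, and their bound depends on the smallest entry of certain arrays formed from the moments, so it does not yield (3.2). Kakade et al. [8] develop another error propagation argument, for an algorithm with access to conditional samples.

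### 4.2 Residual Arguments

Bounding the error in the solution of a linear system through its residual is a classical device of numerical linear algebra [9], and Lemma 6 is an argument of this kind. For observable operators, Jin et al. [10] use the residual of an empirical moment equation to define confidence sets. Their algorithm searches over valid models with well-conditioned observation matrices. The output of the spectral algorithm need not be a valid model, and Lemma 5 supplies the conditioning instead.

## 5 Discussion

The step that shortens the proof also improves the bound. Perturbing the pseudoinverse on its own costs a factor $\sigma_k(P_{2,1})^{-2}$ in the error, which becomes the fourth power in (3.2). In identity (6.7), the error in $\hat P_{2,1}$ meets only one pseudoinverse. It is then multiplied by the true operators $A_x$, which together do not increase $L_1$ norm.

The proof makes no use of two SBG assumptions: that $\pi$ is strictly positive, and that some column of $R$ is nearly uniform. Taking $k=m$ and $R=I$ gives the same improvement of HKZ Theorem 6. We do not claim that (3.1) is optimal, and we have not treated learning from a single dependent trajectory.

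## 6 Appendix I: Proofs

*Norms.* For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms, and $\|\cdot\|_{\mathrm{Fr}}\ge\|\cdot\|_2$ is the Frobenius norm.

We use two standard inequalities.

- **Weyl** [9]. For matrices of equal size, $\sigma_k(M+E)\ge\sigma_k(M)-\|E\|_2$.
- **McDiarmid** [11]. Suppose a function $\xi$ of $N$ independent variables changes by at most $c$ when one variable is replaced. Then $\xi\le\mathbb E\xi+c\sqrt{N\ln(1/\eta)/2}$ with probability at least $1-\eta$.

### 6.1 Preliminaries

Let $H=T\operatorname{diag}(\pi)O^\top$, so that $H_{aj}=\Pr[h_2=a,\,x_1=j]$. Summing over hidden states gives
$$P_1=O\pi,\qquad P_1^\top=\mathbf 1^\top H,\qquad P_{2,1}=OH,\qquad P_{3,x,1}=OA_xH. \tag{6.1}$$
The space $\mathcal R$ contains $\pi$ and all columns of $H$ and $A_x$.

**Condition 3.** *$\|R\|_1\le1$ and $\operatorname{rank}P_{2,1}=k$.*

The first part is SBG Condition 4. Their Conditions 6 and 7 make $OR$ and $S\operatorname{diag}(\pi)O^\top$ have full rank $k$. The product of these two matrices is $P_{2,1}$, so the second part follows. The same factorization shows that Condition 3 implies $\sigma_k(OR)>0$. Put
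$$\sigma=\sigma_k(P_{2,1}),\qquad \kappa=\sqrt k/\sigma_k(OR).$$

For $u=Rl$ we have $\|u\|_1\le\|l\|_1\le\sqrt k\,\|l\|_2\le\kappa\|ORl\|_2$. Since $O$ is column-stochastic, we also have $\|Ou\|_2\le\|Ou\|_1\le\|u\|_1$. Thus
$$\|Ou\|_2\le\|u\|_1\le\kappa\|Ou\|_2\qquad(u\in\mathcal R). \tag{6.2}$$
In particular $\kappa\ge1$. Also $0<\sigma\le\|P_{2,1}\|_{\mathrm{Fr}}\le1$. Finally, the $A_x$ are nonnegative and sum to $T$, so
$$\sum_x\|A_xu\|_1\le\|u\|_1\qquad(u\in\mathbb R^m). \tag{6.3}$$

### 6.2 Supporting Lemmas

#### 6.2.1 Estimation Errors

Denote the sampling errors and their sizes by
$$e=\hat P_1-P_1,\qquad E=\hat P_{2,1}-P_{2,1},\qquad E_x=\hat P_{3,x,1}-P_{3,x,1},$$
$$\epsilon_1=\|e\|_2,\qquad \epsilon_2=\|E\|_{\mathrm{Fr}},\qquad \epsilon_3=\sum_x\|E_x\|_{\mathrm{Fr}}.$$
We only need to control the combination $\xi=2\epsilon_1+4\epsilon_2+\epsilon_3$.

**Lemma 4** [Variant of HKZ Lemma 8]. *For $0<\tau<1$, with probability at least $1-\eta$,*
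$$\xi\le2\tau+\sqrt{147\,\bigl(n_0(\tau)+\ln(1/\eta)\bigr)/N}.$$

*Proof.* Each empirical entry is an average of $N$ independent variables in $[0,1]$, so its variance is at most its mean divided by $N$. Hence $\mathbb E\epsilon_1,\mathbb E\epsilon_2\le1/\sqrt N$ and $\mathbb E\|E_x\|_{\mathrm{Fr}}\le\sqrt{q_x/N}$, where $q_x=\Pr[x_2=x]$. Also $\mathbb E\|E_x\|_{\mathrm{Fr}}\le2q_x$, because $\|E_x\|_{\mathrm{Fr}}$ is at most the sum of the entries of $\hat P_{3,x,1}+P_{3,x,1}$.

Use the first bound on $E_x$, with Cauchy–Schwarz, for the $n_0=n_0(\tau)\ge1$ most likely symbols. Use the second bound for the rest. This gives
$$\mathbb E\xi\le6/\sqrt N+\sqrt{n_0/N}+2\tau\le7\sqrt{n_0/N}+2\tau.$$

Replacing one triple moves each of the three tables by at most $2/N$ in entrywise $L_1$ norm. It therefore changes each $\epsilon_i$ by at most $2/N$, and $\xi$ by at most $14/N$. By McDiarmid's inequality, $\xi\le\mathbb E\xi+\sqrt{98\ln(1/\eta)/N}$ with probability at least $1-\eta$. Cauchy–Schwarz combines the two square roots, as $49+98=147$. ∎

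#### 6.2.2 The Error of One Step

Lemmas 5–7 are deterministic. **In all three, assume $\epsilon_2<\sigma/3$.** Set
$$\alpha=\frac{\kappa\sigma}{\sigma-2\epsilon_2},\qquad \beta=\frac1{\sigma-\epsilon_2},\qquad \lambda=\frac{\kappa}{\sigma-3\epsilon_2}.$$
Since $(\sigma-2\epsilon_2)(\sigma-\epsilon_2)\ge\sigma(\sigma-3\epsilon_2)$, we have $\alpha\beta\le\lambda$. Both $\alpha$ and $\beta$ are at least $1$, so each is at most $\lambda$.

The next lemma constructs the map from learned states to hidden-state vectors.

**Lemma 5.** *There is a matrix $F\in\mathbb R^{m\times k}$ such that:*

1. *$F\hat U^\top Ou=u$ for all $u\in\mathcal R$;*
2. *$\|F\hat U^\top y\|_1\le\alpha\|y\|_2$ for all $y\in\mathbb R^n$;*
3. *$\|Zv\|_2\le\beta\|Fv\|_1$ for all $v\in\mathbb R^k$.*

*Proof.* Let $\hat\Sigma$ and $\hat V$ hold the singular values and right singular vectors of $\hat P_{2,1}$ that go with $\hat U$. By Weyl's inequality these singular values are at least $1/\beta$. So $Z=(\hat\Sigma\hat V^\top)^+=\hat V\hat\Sigma^{-1}$ satisfies $\|Z\|_2\le\beta$ and $\hat P_{2,1}Z=\hat U$. By (6.1), the last equation reads
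$$OHZ=\hat U-EZ. \tag{6.4}$$
As $\|EZ\|_2\le\beta\epsilon_2<1$, we may define
$$F=HZ\,(I-\hat U^\top EZ)^{-1}.$$
Equation (6.4) gives $OF=(\hat U-EZ)(I-\hat U^\top EZ)^{-1}$, and therefore
$$\hat U^\top OF=I,\qquad \|OF\|_2\le\frac{1+\beta\epsilon_2}{1-\beta\epsilon_2}=\frac\alpha\kappa.$$

Thus $F$ has rank $k$. Its columns lie in $\mathcal R$, so every $u\in\mathcal R$ equals some $Fv$, and then $F\hat U^\top Ou=Fv=u$. This is claim 1. Claims 2 and 3 follow from the two halves of (6.2):
$$\|F\hat U^\top y\|_1\le\kappa\|OF\hat U^\top y\|_2\le\alpha\|y\|_2,$$
$$\|Zv\|_2\le\beta\|v\|_2=\beta\|\hat U^\top OFv\|_2\le\beta\|Fv\|_1. \qquad ∎$$

Seen through $F$, each learned parameter acts almost like its hidden counterpart.

**Lemma 6.** *For every $v\in\mathbb R^k$:*

1. $\|F\hat b_1-\pi\|_1\le\lambda\epsilon_1$;
2. $\sum_x\|(F\hat B_x-A_xF)v\|_1\le\lambda(\epsilon_2+\epsilon_3)\|Fv\|_1$;
3. $|(\hat b_\infty^\top-\mathbf 1^\top F)v|\le\lambda(\epsilon_1+\epsilon_2)\|Fv\|_1$.

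*Proof.* By Lemma 5, $F\hat U^\top O$ fixes $\pi$, $H$ and $A_xH$. Multiplying (6.4) on the left by $F\hat U^\top$ therefore gives
$$F=HZ+F\hat U^\top EZ. \tag{6.5}$$
In the same way, (6.1) and the definitions of the parameters give
$$F\hat b_1=\pi+F\hat U^\top e,\qquad F\hat B_x=A_xHZ+F\hat U^\top E_xZ,\qquad \hat b_\infty^\top=\mathbf 1^\top HZ+e^\top Z. \tag{6.6}$$
Claim 1 follows, since $\|F\hat U^\top e\|_1\le\alpha\epsilon_1$. Now eliminate $HZ$ using (6.5):
$$F\hat B_x-A_xF=F\hat U^\top E_xZ-A_xF\hat U^\top EZ, \tag{6.7}$$
$$\hat b_\infty^\top-\mathbf 1^\top F=e^\top Z-\mathbf 1^\top F\hat U^\top EZ. \tag{6.8}$$
By Lemma 5, every $n\times n$ matrix $X$ satisfies
$$\|F\hat U^\top XZv\|_1\le\lambda\|X\|_2\|Fv\|_1.$$
Applying this to (6.7), with (6.3) for the sum of the second terms, proves claim 2. Applying it to (6.8), with $|e^\top Zv|\le\beta\epsilon_1\|Fv\|_1$, proves claim 3. ∎

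### 6.3 Proof of Theorem 1

Let $D_t$ denote the $L_1$ error in Theorem 1. We first add up the one-step errors.

**Lemma 7** [Variant of HKZ Lemmas 11 and 12]. *For $t\ge1$,*
$$1+D_t\le\exp\bigl(\lambda t\,(2\epsilon_1+2\epsilon_2+\epsilon_3)\bigr).$$

*Proof.* For a sequence $w=x_1\cdots x_s$, let $v_w=\hat B_{x_s}\cdots\hat B_{x_1}\hat b_1$ and $u_w=A_{x_s}\cdots A_{x_1}\pi$. Put
$$d_s=\sum_{|w|=s}\|Fv_w-u_w\|_1.$$
Since $\|u_w\|_1=\Pr[w]$ by (2.1), we have $\sum_{|w|=s}\|Fv_w\|_1\le1+d_s$. Take norms and sum in the identities
$$Fv_{wx}-u_{wx}=A_x(Fv_w-u_w)+(F\hat B_x-A_xF)v_w,$$
$$\widehat{\Pr}[w]-\Pr[w]=\mathbf 1^\top(Fv_w-u_w)+(\hat b_\infty^\top-\mathbf 1^\top F)v_w.$$
By (6.3) and Lemma 6,
$$d_{s+1}\le d_s+\lambda(\epsilon_2+\epsilon_3)(1+d_s),\qquad D_t\le d_t+\lambda(\epsilon_1+\epsilon_2)(1+d_t).$$
Since $d_0\le\lambda\epsilon_1$, it follows that
$$1+D_t\le(1+\lambda\epsilon_1)\,\bigl(1+\lambda(\epsilon_2+\epsilon_3)\bigr)^t\,\bigl(1+\lambda(\epsilon_1+\epsilon_2)\bigr).$$
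Now use $1+a\le\exp(a)$ and $t\ge1$. ∎

*Proof (Theorem 1).* In our notation $\tau=\sigma\epsilon/(4\kappa t)\le1/4$, and (3.1) says
$$N\ge\frac{5300\,\bigl(n_0(\tau)+\ln(1/\eta)\bigr)}{16\,\tau^2}.$$
As $147\cdot16/5300<4/9$, Lemma 4 shows that, with probability at least $1-\eta$,
$$\xi\le\frac83\,\tau=\frac{2\sigma\epsilon}{3\kappa t}.$$
On this event $\epsilon_2\le\xi/4\le\sigma/6$, so Lemma 7 applies. Because $\kappa t\ge1\ge\epsilon$,
$$\kappa t\,(2\epsilon_1+2\epsilon_2+\epsilon_3)=\kappa t\,\xi-2\kappa t\,\epsilon_2\le\frac{2\epsilon}{3}(\sigma-3\epsilon_2).$$
The exponent in Lemma 7 is therefore at most $2\epsilon/3<\epsilon\ln2$. Hence $D_t\le2^\epsilon-1\le\epsilon$, by convexity on $[0,1]$. ∎

*Proof (Corollary 2).* Let $\eta\le\eta_0<1$. Since $n_0(\tau)\ge1$,
$$n_0(\tau)+\ln\frac1\eta\le\Bigl(1+\frac1{\ln(1/\eta_0)}\Bigr)\,n_0(\tau)\ln\frac1\eta.$$
So the second term of (3.2) alone implies (3.1) once $C\ge5300\,(1+1/\ln(1/\eta_0))$. For $\eta_0=1/2$ this quantity is less than $13000$. ∎

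### 6.4 Proof of Theorem 1 for Stacked and Continuous Observations

Besides Condition 3, the proof used only the following facts:

- Equations (2.1) and (6.1) hold, and $\mathcal R$ contains $\pi$ and the columns of $H$ and $A_x$.
- $O$ is column-stochastic, and the $A_x$ are nonnegative with sum $T$.
- Each sample contributes to each table a nonnegative array of total mass $1$ with the correct mean.

**Stacked observations.** Let the indices $i,j$ of the tables range over windows of $\ell$ symbols, with $x$ still a single symbol. A sample is then a sequence of length $2\ell+1$. Keep the $A_x$, and replace $O$ and $H$ by
$$O_{ia}=\Pr[x_1\cdots x_\ell=i\mid h_1=a],\qquad H_{aj}=\Pr[h_{\ell+1}=a,\ x_1\cdots x_\ell=j].$$
The listed facts hold by the Markov property. So Theorem 1 applies with this $O$, and with $n_0$ computed from the law of $x_{\ell+1}$.

**Continuous observations.** Let $\phi$ and $\zeta$ be fixed maps from observations to probability vectors, such as normalized kernel weights. The tables are
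$$P_1=\mathbb E[\phi(x_1)],\qquad P_{2,1}=\mathbb E[\phi(x_2)\phi(x_1)^\top],\qquad P_{3,c,1}=\mathbb E[\zeta_c(x_2)\phi(x_3)\phi(x_1)^\top].$$
Set $O_{ia}=\mathbb E[\phi_i(x_1)\mid h_1=a]$, $A_c=T\operatorname{diag}(\mathbb E[\zeta_c(x_1)\mid h_1=\cdot\,])$ and $H=T\operatorname{diag}(\pi)O^\top$. Observations are independent given the hidden states, so the listed facts hold with $\mathbb E\prod_{s\le t}\zeta_{c_s}(x_s)$ in place of $\Pr[c_1,\dots,c_t]$.

Theorem 1 therefore bounds the $L_1$ error in these expectations, with $n_0$ computed from the weights $\mathbb E\zeta_c(x_2)$. As in [2], this guarantee concerns the kernel weights and not the density of the raw observations.

## 7 Appendix II: An Example with Failure Probability Near One

Take $m=k=1$, $n=2$, $R=S=\pi=1$ and $O=(1/2,1/2)^\top$. This model is a sequence of fair coin flips, and it satisfies all the SBG conditions. Let $t=1$ and $\epsilon=1/4$. For any fixed $C$, inequality (3.2) allows $N=1$ when $\eta<1$ is close enough to $1$.

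With a single triple, one of the two symbols $x$ does not occur in the middle position. Then $\hat B_x=0$ and $\widehat{\Pr}[x]=0$, so the $L_1$ error is always at least $1/2$. The success probability is $0$, which is less than $1-\eta$. Hence (3.2) cannot hold with one constant for all $\eta<1$, and the restriction in Corollary 2 is necessary.
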